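\documentclass[11pt, a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\spa}{\operatorname{span}}

\title[The Moment Problem with disjoint vectors]{A short proof of norm convergence for the Moment Problem with disjoint vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short and self-contained proof of a theorem of Battistoni and Miglierina: in a Hilbert lattice, the alternating projections between the lattice cone and the orthogonal complement of finitely many disjoint vectors converge in norm. The proof writes the iterates as the sum of a decreasing positive sequence and a bounded sequence in a finite-dimensional space. It uses neither a representation of the lattice nor the known case of codimension one. It also covers affine subspaces and, in $\ell^2(\N)$, vectors of arbitrary signs whose supports have pairwise finite intersections.
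\end{abstract}

\maketitle

\section{Introduction}

Let $A$ and $B$ be closed convex subsets of a real Hilbert space $X$ with $A\cap B\neq\emptyset$. The {\em convex feasibility problem} asks for a point of $A\cap B$. A classical way to look for one is to choose $b^0\in X$ and to form the {\em alternating projection sequences}
\begin{equation}\label{eqAlternating}
a^{n+1}\coloneqq P_A(b^n),\qquad b^{n+1}\coloneqq P_B(a^{n+1})\qquad (n\geq 0),
\end{equation}
where $P_A$ and $P_B$ are the nearest point projections. These sequences converge in norm when both sets are linear subspaces, by a theorem of von Neumann \cite{vN49}, and they always converge weakly, by a theorem of Bregman \cite{Bre65}. Hundal \cite{Hun04} showed that norm convergence can fail; see \cite{BT26} for a recent family of simpler examples.

In the {\em moment problem}, $X$ is a Hilbert lattice, $B$ is its cone $X^+$, and $A=z+V^{\perp}$, where $z\in X^+$ and $V$ is a subspace of finite dimension $N$. Let $Q$ be the orthogonal projection on $V$. Bauschke and Borwein \cite[Section 5]{BB93} obtained norm convergence in each of these situations:
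\begin{itemize}
\item $Q(X^+)\subseteq X^+$;
\item $V\cap X^+=\{0\}$;
\item $N=1$, where one of the two preceding conditions must hold.
\end{itemize}
Norm convergence is conjectured for every $N$; see Borwein, Sims and Tam \cite{BST15}, who also gave another proof of these three results.

The main result of Battistoni and Miglierina \cite[Theorem 3]{BM24} confirms the conjecture when $z=0$ and $V$ is spanned by pairwise disjoint vectors. Their proof represents $X$ as a space $L^2(Y,\mu)$, cuts the iteration along the supports of the vectors into $N$ problems of codimension one, and applies the theorem of Bauschke and Borwein to each piece. It therefore rests on the convergence proofs for both of the first two conditions above.

Our purpose is to prove this theorem directly. The iteration has the form $b^{n+1}=(b^n-q^n)^+$ with $q^n\in V$. We run the same recursion, with the same vectors $q^n$, starting from $0$. The resulting sequence $\{c^n\}$ stays in a finite-dimensional space, while $\{b^n-c^n\}$ is positive and decreasing. Hence $\{b^n\}$ has a norm convergent subsequence, which is enough. No case distinction, representation theorem or weak convergence is involved.

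The closest earlier argument we know is \cite[Lemma 3.6]{BST15}, where the iterates are also split into a monotone part and a finite-dimensional part in order to extract a convergent subsequence. There the two parts are the accumulated displacements caused by the two projections. They may be unbounded when $V\cap X^+\neq\{0\}$, so a second argument is needed even for $N=1$. In our splitting both parts lie between $0$ and $b^n$, so they are always bounded. The recursion $x\mapsto(x-q)^+$ is known in queueing theory as Lindley's recursion \cite{Lin52}, and comparison with the solution started from $0$ is a standard device there, associated with Loynes \cite{Loy62}.

Section 2 recalls, with proofs, the standard facts that we need. Section 3 contains the main result, stated for affine subspaces and for any subspace $V$ of the span of the disjoint vectors, since the proof is the same. In Section 4 we deduce the second result of \cite{BM24}, free of its assumptions on signs.

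\section{Preliminary facts}

\subsection{Hilbert lattices}
A {\em Hilbert lattice} is a real Hilbert space $X$ which is a vector lattice and in which $|x|\leq|y|$ implies $\|x\|\leq\|y\|$. Here $x^+\coloneqq x\lor 0$, $x^-\coloneqq(-x)^+$ and $|x|\coloneqq x^++x^-$. The elements of $X^+\coloneqq\{x\colon x\geq 0\}$ are called {\em positive}, and $x,y$ are {\em disjoint} if $|x|\land|y|=0$. We use two elementary rules valid in every vector lattice (see \cite[Chapter 1]{MN91}): the vectors disjoint from a given vector form a linear subspace, and $x=x^+-x^-$ is the unique way to write $x$ as a difference of two disjoint positive vectors.

\begin{prop}\label{PropLattice}
Let $X$ be a Hilbert lattice.
\begin{itemize}
\item[1)] The cone $X^+$ is closed, and $P_{X^+}(x)=x^+$ for every $x\in X$.
\item[2)] If $0\leq d^{n+1}\leq d^n$ for every $n$, then $\{d^n\}$ converges in norm.
\end{itemize}
\end{prop}

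\begin{proof}
1) For $y\geq 0$ we have $|y-x|\geq(y-x)^+\geq x^-=|x^+-x|$, so $\|y-x\|\geq\|x^+-x\|$. Thus $x^+$ is a nearest point of $X^+$ to $x$, for every $x$; in particular $X^+$ is closed.

2) If $x,y\geq0$, then $|x-y|\leq x+y$, so $\|x-y\|\leq\|x+y\|$, that is, $\langle x,y\rangle\geq0$. Taking $x=d^m$ and $y=d^n-d^m$ with $m\geq n$ gives
$$
\|d^n-d^m\|^2\leq\|d^n\|^2-\|d^m\|^2.
$$
Hence the numbers $\|d^n\|^2$ decrease to a limit, and $\{d^n\}$ is a Cauchy sequence.
\end{proof}

\subsection{Alternating projections}
The next statement is the usual Fej\'er monotonicity argument.

\begin{prop}\label{PropFejer}
Let $A$ be a closed affine subspace and $B$ a closed convex subset of a Hilbert space, with $A\cap B\neq\emptyset$. Then the sequence $\{b^n\}$ in \eqref{eqAlternating} is bounded. If one of its subsequences converges in norm to $y$, then $y\in A\cap B$ and both $\{a^n\}$ and $\{b^n\}$ converge in norm to $y$.
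\end{prop}

\begin{proof}
For every $x\in A\cap B$, the non-expansiveness of $P_B$ and Pythagoras' theorem give
$$
\|b^{n+1}-x\|^2\leq\|a^{n+1}-x\|^2=\|b^n-x\|^2-\|b^n-a^{n+1}\|^2.
$$
So $\|b^n-x\|$ is non-increasing, $\{b^n\}$ is bounded, and $\|b^n-a^{n+1}\|\to0$. As $A$ and $B$ are closed, the limit $y$ of a subsequence of $\{b^n\}$ belongs to $A\cap B$. Taking $x=y$ we get $\|b^n-y\|\to0$, and then also $\|a^{n+1}-y\|\to0$.
\end{proof}

\section{Main result: subspaces of the span of disjoint vectors}

\begin{thm}\label{TheoremMain}
Let $w_1,\ldots,w_M$ be pairwise disjoint vectors in a Hilbert lattice $X$, let $V$ be a linear subspace of $\spa\{w_1,\ldots,w_M\}$, and let $z\in X^+$. Put $A\coloneqq z+V^{\perp}$ and $B\coloneqq X^+$.

Then, for every $b^0\in X$, the sequences $\{a^n\}$ and $\{b^n\}$ in \eqref{eqAlternating} converge in norm to the same point of $A\cap B$.
\end{thm}

We first indicate which known statements this contains.

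\begin{rmk}
The choice $z=0$ and $V=\spa\{w_1,\ldots,w_M\}$ is exactly \cite[Theorem 3]{BM24}, of which Theorems 1 and 2 of that paper are special cases. The choice $M=1$ gives the theorem of Bauschke and Borwein for codimension one.
\end{rmk}

\begin{proof}[Proof of Theorem \ref{TheoremMain}]
Let $u_1,\ldots,u_{2M}$ be the vectors $w_1^+,w_1^-,\ldots,w_M^+,w_M^-$, and let $L$ be their span. These vectors are positive and pairwise disjoint, so for all real numbers $t_k$ the sums $\sum_k t_k^+u_k$ and $\sum_k t_k^-u_k$ are positive and disjoint. Hence $\left(\sum_k t_ku_k\right)^+=\sum_k t_k^+u_k$. Thus $L$ is a finite-dimensional subspace which contains $V$ and is closed under taking positive parts.

The vector $q^n\coloneqq b^n-P_A(b^n)$ is orthogonal to $V^\perp$, so it lies in $V\subseteq L$, and Proposition~\ref{PropLattice} gives $b^{n+1}=(b^n-q^n)^+$. For $n\geq1$ define
$$
c^1\coloneqq0,\qquad c^{n+1}\coloneqq(c^n-q^n)^+,\qquad d^n\coloneqq b^n-c^n.
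$$
Then $c^n\in L$ for every $n$. We have $d^1=b^1\geq0$. If $d^n\geq0$, then taking positive parts in
$$
c^n-q^n\;\leq\;b^n-q^n\;=\;(c^n-q^n)+d^n\;\leq\;c^{n+1}+d^n
$$
gives $c^{n+1}\leq b^{n+1}\leq c^{n+1}+d^n$, that is,
$$
0\leq d^{n+1}\leq d^n.
$$
By induction this holds for every $n\geq1$, so $\{d^n\}$ converges in norm by Proposition~\ref{PropLattice}.

Since $z\in A\cap B$, the sequence $\{b^n\}$ is bounded by Proposition~\ref{PropFejer}. Therefore $c^n=b^n-d^n$ is a bounded sequence in the finite-dimensional space $L$, and it has a norm convergent subsequence. Along this subsequence $b^n=c^n+d^n$ converges in norm, and Proposition~\ref{PropFejer} completes the proof.
\end{proof}

\section{A consequence in $\ell^2(\N)$: vectors whose supports overlap in finite sets}

We now take $X=\ell^2(\N)$ with the coordinatewise order and standard basis $\{e_k\}$, and we write $\supp(x)\coloneqq\{k\colon x_k\neq0\}$. The following statement is proved in \cite[Theorem 4 and Corollary 2]{BM24} under the additional assumptions that $z=0$, the vectors are orthogonal, $v_1,\ldots,v_{N-1}$ are positive, and the coordinates of $v_N$ are eventually non-negative or eventually non-positive.

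\begin{thm}\label{TheoremOverlap}
Let $X\coloneqq\ell^2(\N)$, let $z\in X^+$, and let $v_1,\ldots,v_N\in X$ be such that $\supp(v_i)\cap\supp(v_j)$ is finite whenever $i\neq j$. Put $V\coloneqq\spa\{v_1,\ldots,v_N\}$, $A\coloneqq z+V^{\perp}$ and $B\coloneqq X^+$.

Then, for every $b^0\in X$, the sequences $\{a^n\}$ and $\{b^n\}$ in \eqref{eqAlternating} converge in norm to the same point of $A\cap B$.
\end{thm}

An example shows that this goes beyond the earlier conditions even for $z=0$ and $N=2$.

\begin{rmk}
Consider the orthogonal vectors
$$
v_1\coloneqq(1,1,0,0,0,\ldots),\qquad v_2\coloneqq\left(1,-1,\tfrac12,-\tfrac14,\tfrac18,-\tfrac1{16},\ldots\right).
$$
The conditions of Bauschke and Borwein fail, because $v_1\in V\cap X^+$ and $Q(e_3)$ is a non-zero multiple of $v_2$. Every element of $V$ which is not a multiple of $v_1$ changes sign infinitely often, so no basis of $V$ satisfies the hypotheses of \cite[Theorem 4]{BM24}. Finally, such an element has at most one zero coordinate, while every non-zero element of $V$ has at least two non-zero coordinates. So $V$ has no basis of disjoint vectors.
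\end{rmk}

\begin{proof}[Proof of Theorem \ref{TheoremOverlap}]
Let $F$ be the finite set $\bigcup_{i\neq j}\left(\supp(v_i)\cap\supp(v_j)\right)$, and let $v_i'$ be obtained from $v_i$ by replacing its coordinates in $F$ with $0$. The vectors $v_1',\ldots,v_N'$ and $e_k$, $k\in F$, are pairwise disjoint, and their span contains $V$. Hence Theorem~\ref{TheoremMain} applies.
\end{proof}

\begin{rmk}
Theorem~\ref{TheoremOverlap} carries out the first step of the programme proposed in \cite[Remark 8]{BM24}. The conjecture for an arbitrary finite-dimensional $V$ is not settled here. In the proof of Theorem~\ref{TheoremMain} the sequence $\{d^n\}$ converges whatever $V$ is, and disjointness serves only to confine $\{c^n\}$ to a finite-dimensional space $L$. Such a space $L$ need not exist: a subspace of $L^2(0,1)$ which contains the functions $1$ and $t$ and is closed under taking positive parts contains all the linearly independent functions $(t-s)^+$, $0<s<1$. What remains in the general case is precisely to decide whether $\{c^n\}$ has a norm convergent subsequence.
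\end{rmk}

\begin{thebibliography}{BST15}

\bibitem[BB93]{BB93}
H.~H. Bauschke and J.~M. Borwein.
On the convergence of von Neumann's alternating projection algorithm for two sets.
{\em Set-Valued Anal.}, 1(2):185--212, 1993.

\bibitem[BM24]{BM24}
F.~Battistoni and E.~Miglierina.
A note on the Moment Problem for codimension greater than 1.
arXiv:2412.10162, 2024.

\bibitem[Bre65]{Bre65}
L.~M. Bregman.
Finding the common point of convex sets by the method of successive projection.
{\em Dokl. Akad. Nauk SSSR}, 162:487--490, 1965.

\bibitem[BST15]{BST15}
J.~M. Borwein, B.~Sims, and M.~K. Tam.
Norm convergence of realistic projection and reflection methods.
{\em Optimization}, 64(1):161--178, 2015. Numbering as in arXiv:1312.7323.

\bibitem[BT26]{BT26}
H.~H. Bauschke and Tran Thanh Tung.
A family of alternating projection examples whose Ces\`aro means fail to converge strongly.
arXiv:2611.14829, 2026.

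\bibitem[Hun04]{Hun04}
H.~S. Hundal.
An alternating projection that does not converge in norm.
{\em Nonlinear Anal.}, 57(1):35--61, 2004.

\bibitem[Lin52]{Lin52}
D.~V. Lindley.
The theory of queues with a single server.
{\em Proc. Cambridge Philos. Soc.}, 48:277--289, 1952.

\bibitem[Loy62]{Loy62}
R.~M. Loynes.
The stability of a queue with non-independent inter-arrival and service times.
{\em Proc. Cambridge Philos. Soc.}, 58:497--520, 1962.

\bibitem[MN91]{MN91}
P.~Meyer-Nieberg.
{\em Banach lattices}.
Universitext. Springer-Verlag, Berlin, 1991.

\bibitem[vN49]{vN49}
J.~von Neumann.
On rings of operators. Reduction theory.
{\em Ann. of Math. (2)}, 50:401--485, 1949.

\end{thebibliography}

\end{document}
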